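# A Short Proof of the $\mathcal{O}(T^3)$ Bound for the Lot-Sizing Problem with Constant Capacities and Arbitrary Inventory Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-item lot-sizing over $T$ periods with a constant production capacity, setup costs, linear production and holding costs, and time-varying inventory bounds. Spitzer (2024) solves this problem in $\mathcal{O}(T^3)$ arithmetic operations when every inventory bound is at least twice the production capacity. We give a short, self-contained proof of the same bound, with no condition on the inventory bounds. The proof is an induction on the elementary dynamic programming recursion and uses no structural property of optimal plans. A single identity on the running minimum of a concave function shows both that finitely many states suffice and that each is evaluated in constant time.

*Keywords:* Lot-Sizing, Constant Capacities, Inventory Bounds, Dynamic Programming

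## 1. Introduction

In a lot-sizing problem, a known demand for one item must be met in each of $T$ periods, either from production or from stock. A period of production incurs a setup cost and a cost per unit, and each unit left in stock incurs a holding cost. A plan of least total cost is sought.

This note deals with the variant in which production is limited by a constant capacity $C$ and the inventory at the end of period $t$ by a bound $S_t$. It is called the LS-CC-SUB. Our aim is to make its cubic complexity as easy to verify as possible.

### 1.1. Related work

Without inventory bounds, Florian and Klein (1971) solved the problem in $\mathcal{O}(T^4)$ time, and van Hoesel and Wagelmans (1996) in $\mathcal{O}(T^3)$ time. Both split an optimal plan into subplans with at most one period of fractional production, a structure that Love (1973) extended to bounded inventories. For the LS-CC-SUB, it gives the $\mathcal{O}(T^4)$ algorithm of Wolsey (2006), and the $\mathcal{O}(T^3)$ algorithm of Akbalik et al. (2015) for non-speculative costs.

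Spitzer (2024) obtained $\mathcal{O}(T^3)$ for general linear costs when $S_t \ge 2C$ in all periods. His proof normalizes the instance, characterizes the feasible positions of the fractional period, and establishes exchange properties between neighboring subproblems. It then bounds the amortized cost of the resulting updates and treats their initialization separately.

The work closest to ours runs a dynamic program on a finite grid of cumulative production levels, an approach that goes back to Kırca (1990). Mehiri et al. (2026) obtain in this way an $\mathcal{O}(T^3)$ algorithm for constant capacities, in a model without inventory bounds. Papadopoulos (2026a) allows arbitrary inventory bounds and reaches $\mathcal{O}(T^3)$ with prefix minima, in a one-threshold discount model without setup costs or production capacity. Each of these two proofs analyzes the extreme points of a polytope, deduces that some optimal plan lies on the grid, and then accelerates the recursion restricted to that grid. Papadopoulos (2026b) treats piecewise concave production costs by Monge matrix searching, with inventory bounds taken from a fixed number of levels.

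### 1.2. Contributions

We prove that the LS-CC-SUB with linear costs is solvable in $\mathcal{O}(T^3)$ arithmetic operations for arbitrary inventory bounds (Theorem 1). This contains Spitzer's theorem, and the proof relies on no outside result.

Several ingredients are borrowed. Our states are essentially the grid points of Mehiri et al. (2026) and Papadopoulos (2026a). Value functions of a continuous state were propagated by Chen et al. (1994), and the recursion was treated as a sliding-window minimum by Shaw and Wagelmans (1998). Cutting a window into a suffix of one block and a prefix of the next is the device of van Herk (1992) and Gil and Werman (1993). Papadopoulos (2026b) cuts matrices in a similar way.

The simplification comes from making this cut on the continuous recursion, before any discretization. Only running minima then remain, and the one identity (9) below both justifies the grid and evaluates the recursion on it. The analysis of extreme points and subplans, on which the cubic algorithms above rest, is thereby removed. No data structure beyond arrays and no amortized analysis are needed either.

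Section 2 sets up the model and the recursion. Section 3 shows that the value functions are piecewise concave, and Section 4 derives the algorithm.

## 2. The problem and its dynamic programming recursion

### 2.1. Mathematical model

An instance consists of a capacity $C>0$, an initial inventory $I^0$ and, for each period $t\in[|1,T|]=\{1,\dots,T\}$:

- a demand $d_t$ and an inventory bound $S_t$;
- a setup cost $s_t$, a unit production cost $c_t$ and a unit holding cost $h_t$.

Apart from $C$, these are arbitrary real numbers. With production $x_t$, inventory $I_t$, setup decision $z_t$ and $I_0=I^0$, the LS-CC-SUB reads:

$$\min\ \sum_{t=1}^{T} (s_t z_t + c_t x_t + h_t I_t) \tag{1}$$

$$\text{s.t.}\quad I_t = I_{t-1}+x_t-d_t,\quad 0\le I_t\le S_t \qquad \forall t\in[|1,T|] \tag{2}$$

$$0\le x_t\le C z_t,\quad z_t\in\{0,1\} \qquad \forall t\in[|1,T|] \tag{3}$$

Complexity is measured in arithmetic operations and comparisons.

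### 2.2. Cumulative production

Let $X_t=x_1+\dots+x_t$, with $X_0=0$, and put

$$L_t=d_1+\dots+d_t-I^0,\qquad U_t=L_t+S_t .$$

Constraints (2) say that $I_t=X_t-L_t$ and $L_t\le X_t\le U_t$. With $c_{T+1}=0$, we also have $\sum_t c_tx_t=\sum_t(c_t-c_{t+1})X_t$. Define

$$g_t(X)=\begin{cases}(c_t-c_{t+1})X+h_t(X-L_t) & \text{if } L_t\le X\le U_t,\\ +\infty&\text{otherwise.}\end{cases}$$

The problem is then to minimize $\sum_t \big(s_tz_t+g_t(X_t)\big)$ subject to $0\le X_t-X_{t-1}\le Cz_t$ and $z_t\in\{0,1\}$.

For every real $X$, let $F_t(X)$ be the infimum of the first $t$ terms of this sum over the plans for periods $1,\dots,t$ with $X_t=X$. Thus $F_0(0)=0$, and $F_t=+\infty$ outside $[0,tC]$. No $F_t$ takes the value $-\infty$, since each $g_t$ is bounded below. Distinguishing $z_t=0$ from $z_t=1$ gives

$$F_t(X)=g_t(X)+\min\Big\{F_{t-1}(X),\ \ s_t+\inf_{X-C\le Y\le X}F_{t-1}(Y)\Big\}. \tag{4}$$

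The optimal value is the infimum of $F_T$ over $[0,TC]$. It equals $+\infty$ exactly when the instance is infeasible.

### 2.3. Cutting the recursion into blocks

We cut $[0,TC]$ into $T$ blocks of length $C$. For $k\in[|0,T-1|]$ and $r\in[0,C]$, write

$$F_t^k(r)=F_t(kC+r),\qquad g_t^k(r)=g_t(kC+r).$$

The prefix and suffix minima of a function $f$ on $[0,C]$ are the functions

$$Pf(r)=\inf_{0\le y\le r}f(y),\qquad Qf(r)=\inf_{r\le y\le C}f(y). \tag{5}$$

For $X=kC+r$, the window $[X-C,X]$ is the union of $[kC,\,kC+r]$, a prefix of block $k$, and of $[(k-1)C+r,\,kC]$, a suffix of block $k-1$. Hence (4) becomes

$$F_t^k=g_t^k+\min\big\{F_{t-1}^k,\ \ s_t+PF_{t-1}^k,\ \ s_t+QF_{t-1}^{k-1}\big\}. \tag{6}$$

The last term is omitted for $k=0$, because $F_{t-1}(Y)=+\infty$ for $Y<0$ and $Y=0$ already belongs to the prefix.

## 3. Results on the shape of the value functions

Take those of the numbers $L_1,U_1,\dots,L_T,U_T$ that lie in $[0,TC]$. Their remainders modulo $C$, together with $0$ and $C$, form the *breakpoints*

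$$0=r_0<r_1<\dots<r_m=C,\qquad m\le 2T+1. \tag{7}$$

We call the closed intervals $[r_{i-1},r_i]$ *cells*. A function $f:[0,C]\to\mathbb{R}\cup\{+\infty\}$ is *piecewise concave* if it is concave on every cell, meaning that

$$f(\lambda a+(1-\lambda)b)\ge\lambda f(a)+(1-\lambda)f(b)$$

for all $a<b$ in a common cell and all $0<\lambda<1$. Three facts follow directly from this inequality, infinite values included:

- the sum and the minimum of two concave functions are concave;
- a concave function on a closed interval attains its minimum at an endpoint;
- a function equal to $+\infty$ on the interior of a cell is concave on that cell.

**Lemma 1.** *If $f$ is piecewise concave, then so are $Pf$ and $Qf$. Moreover, for all $i\in[|0,m|]$,*

$$Pf(r_i)=\min_{j\le i}f(r_j),\qquad Qf(r_i)=\min_{j\ge i}f(r_j). \tag{8}$$

*Proof.* Let $r\in[r_{i-1},r_i]$. The minimum of $f$ on $[r_{i-1},r]$ is $f(r_{i-1})$ or $f(r)$, and $Pf(r_{i-1})\le f(r_{i-1})$. Therefore

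$$Pf(r)=\min\{Pf(r_{i-1}),\,f(r)\}. \tag{9}$$

On this cell, $Pf$ is thus the minimum of a constant and a concave function, so it is concave. Taking $r=r_i$ in (9) and starting from $Pf(r_0)=f(r_0)$ gives the first formula in (8). The argument for $Qf$ is the mirror image, with $Qf(r)=\min\{Qf(r_i),f(r)\}$. □

**Lemma 2.** *For all $t\in[|0,T|]$ and $k\in[|0,T-1|]$, the function $F_t^k$ is piecewise concave.*

*Proof.* By the choice of the breakpoints, the open interval $(kC+r_{i-1},\,kC+r_i)$ contains neither $L_t$ nor $U_t$. It is therefore contained in $[L_t,U_t]$ or disjoint from it. In the first case $g_t^k$ is affine on the whole cell, and in the second it equals $+\infty$ on the interior of the cell. So $g_t^k$ is piecewise concave.

We now use induction on $t$. Each $F_0^k$ equals $+\infty$ on the interior of every cell, so it is piecewise concave. By (6), $F_t^k$ is built from constants, $g_t^k$, $F_{t-1}^k$ and $F_{t-1}^{k-1}$ by sums, minima and the operators $P$ and $Q$. All of these operations preserve piecewise concavity, the last two by Lemma 1. □

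## 4. Dynamic resolution of the LS-CC-SUB

The algorithm evaluates (6) at the breakpoints, with prefix and suffix minima taken over breakpoints only.

---

**Algorithm 1** Resolution of the LS-CC-SUB

**Input:** an instance of (1)–(3)

1. Compute the numbers $L_t$, $U_t$ and the breakpoints $r_0,\dots,r_m$.
2. Set $V_0[0,0]\leftarrow 0$, and $V_0[k,i]\leftarrow+\infty$ for all other $k\in[|0,T-1|]$, $i\in[|0,m|]$. Set $q[-1,i]\leftarrow+\infty$ for all $i$.
3. **for** $t=1,\dots,T$ and, within each $t$, **for** $k=0,\dots,T-1$ **do**
   - $p[k,i]\leftarrow\min_{j\le i}V_{t-1}[k,j]$ for all $i$, in one pass from left to right;
   - $q[k,i]\leftarrow\min_{j\ge i}V_{t-1}[k,j]$ for all $i$, in one pass from right to left;
   - $V_t[k,i]\leftarrow g_t(kC+r_i)+\min\{V_{t-1}[k,i],\ s_t+p[k,i],\ s_t+q[k-1,i]\}$ for all $i$.
4. **return** $\min_{k,i}V_T[k,i]$

---

**Theorem 1.** *For any constant capacity $C>0$ and any inventory bounds $S_t$, one can find an optimal solution of the LS-CC-SUB (1)–(3), or determine that it is infeasible, in $\mathcal{O}(T^3)$ operations.*

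*Proof.* We claim that $V_t[k,i]=F_t^k(r_i)$ for all $t,k,i$. This is true for $t=0$. If it is true for $t-1$, then Lemma 2 and (8) give $p[k,i]=PF_{t-1}^k(r_i)$ and $q[k,i]=QF_{t-1}^k(r_i)$ for $k\ge0$. The update in step 3 is then (6) evaluated at $r_i$, which proves the claim.

By Lemma 2, each $F_T^k$ attains its minimum at a breakpoint. Step 4 therefore returns the optimal value, which is $+\infty$ if the instance is infeasible.

To recover a plan, keep a minimizing index with each running minimum. Record for each finite entry $V_t[k,i]$ the entry of $V_{t-1}$ from which it was obtained, with $z_t=0$ if the first term of the minimum was used and $z_t=1$ otherwise. The corresponding production $x_t$ is $0$ for the first term, $r_i-r_j$ with $j\le i$ for the second, and $C+r_i-r_j$ with $j\ge i$ for the third. In each case $0\le x_t\le Cz_t$. Following these records back from a smallest finite entry of $V_T$ leads to $X_0=0$ and gives a plan whose cost is that entry. This cost is finite, so the plan respects the inventory bounds, and it is optimal.

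In step 1, each remainder takes at most $T$ subtractions, and sorting the remainders takes $\mathcal{O}(T^2)$ comparisons. Step 3 makes three passes of length $m+1\le 2T+2$ for each of the $T^2$ pairs $(t,k)$. The other steps take $\mathcal{O}(T^2)$ operations, so the total is $\mathcal{O}(T^3)$. □

The theorem of Spitzer (2024) is the case where $S_t\ge 2C$ for all $t$.
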